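# Strong Average-Case Lower Bounds for One-Hidden-Layer Networks via Pivotal Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem in learning theory is to exhibit an efficiently computable target on which no small neural network does noticeably better than guessing. For one hidden layer with unrestricted weights, Kane and Williams proved lower bounds of about $n^{3/2}$ units and $n^{5/2}$ wires. Their bounds shrink cubically with the network's advantage over guessing, and exponentially small advantage was known only for much smaller networks. We close this gap. For every fixed $\delta\in(0,1]$, we give a polynomial-time function on $n$ bits on which every threshold or ReLU network with one hidden layer and at most $n^{3/2-\delta}$ units, or at most $n^{5/2-\delta}$ wires, has accuracy at most $1/2+2^{-n^{\delta/13}}$ for large $n$. The proof relies on dynamic programming like that used to count pivotal subsets in Banzhaf data valuation. Here the program partitions the pivotal inputs into product sets, on which a failed random restriction can be tried again. We derive consequences for ensembles and nearest neighbor classifiers.

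## 1 Introduction

A learning algorithm cannot outperform the best hypothesis in its class, so it is important to know which targets a class cannot approximate. Counting shows that most Boolean functions are hard for small networks. The challenge is to prove this for an *explicit* target, meaning one computable in polynomial time.

The strength of such a result depends on the *advantage* it excludes, that is, the accuracy minus $1/2$ on uniformly random inputs. An inverse-polynomial advantage is enough for weak learning. A *strong* average-case lower bound excludes all but an exponentially small advantage, and therefore also applies to very large majority votes of networks.

Hardness of exact computation, or of computation with constant advantage, is a different matter. For example, however hard inner product mod 2 is in those senses, a network with $n$ wires predicts it with advantage $\Omega(1/n)$ (Section 4.1).

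Table 1 summarizes the known bounds. The bound of Kane and Williams [14] on the number of units stops being superlinear once the advantage falls to $n^{-1/6}$. To our knowledge, it has remained open whether a strong average-case bound holds for any superlinear number of fully connected units.

**Table 1: Average-case bounds for polynomial-time targets and unrestricted weights, up to constants.**

| Source | Network size | Advantage |
|---|---|---|
| Communication arguments [9, 20] | $n^{1-\delta}$ units | $2^{-n^{\Omega(\delta)}}$ |
| Chen, Santhanam and Srinivasan [4] | $n^{1+\delta_0}$ wires, for a small $\delta_0>0$ | $2^{-n^{\Omega(1)}}$ |
| Kane and Williams [14] | $\varepsilon^3n^{3/2}/\log^3n$ units or $\varepsilon^3n^{5/2}/\log^{7/2}n$ wires | $\varepsilon\gg\sqrt{\log n/n}$ |
| This paper | $n^{3/2}/r^{12}$ units or $n^{5/2}/r^{12}$ wires | $2^{-r}$ |

The obstacle is that units can survive a restriction together. Fixing most inputs at random leaves each unit undetermined with probability at most about $n^{-1/2}$. If all units are nearly parallel, however, all of them may survive with that probability. The restriction method says nothing about the network on this event.

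Our approach has a parallel in data valuation. Zhang, Oettershagen, Wang and Gionis [24] compute Banzhaf values for $k$-nearest neighbor ($k$NN) classifiers by observing that a point is pivotal when a sum of weights lies in an interval. They count these configurations with a dynamic program (DP) over discretized partial sums, and with forward and backward tables.

We use a further property of such a program: *the inputs that follow one sequence of states form a product set*. The event that a unit survives is therefore almost a disjoint union of product sets, and a fresh restriction can be applied inside each of them. Each repetition halves the unresolved probability.

Our contributions are as follows.

- We prove that an explicit function has correlation at most $2^{-r}$ with every one-hidden-layer network with at most $cn^{5/2}/r^{12}$ wires, for $\log n\le r\le cn^{1/6}$ (Theorem 6). This includes all networks with at most $cn^{3/2}/r^{12}$ units. The result allows arbitrary real weights, threshold and ReLU activations, and skip connections.
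- We give a recursion that reduces the error of the restriction method from inverse-polynomial to exponentially small, and keeps the exponents $3/2$ and $5/2$.
- We deduce an exponential lower bound for majority votes of such networks, and an average-case bound for $k$NN classifiers that holds for every $k$.

We do not improve the two exponents themselves, and we have not optimized the power of $r$.

Section 2 defines the model and the target. Section 3 proves the main theorem, and Section 4 applies it to voting classifiers. Section 5 reviews related work and Section 6 concludes. Deferred proofs are in Appendix A.

## 2 Preliminaries

We first define networks and the target function. We then show that the target is hard for a small family of functions on few variables.

Logarithms are in base 2. We set $\operatorname{sgn}(z)=1$ for $z\ge0$ and $\operatorname{sgn}(z)=-1$ otherwise. Expectations over finite sets are uniform. The *correlation* of $f$ and $g$ is $|\mathbb E[fg]|$.

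### 2.1 One-hidden-layer networks

A *gate* on $\{0,1\}^n$ is a function $h=\mathbb 1[\varphi\ge0]$ with $\varphi$ affine. A *network* is a function

$$g=\operatorname{sgn}\Big(A_0+\sum_{i=1}^m h_iA_i\Big),\tag{1}$$

where the $h_i=\mathbb 1[\varphi_i\ge0]$ are gates and the $A_i$ are affine. Its number of *wires* is the total number of nonzero variable coefficients in $\varphi_1,\dots,\varphi_m$, which is at most $mn$.

A constant $A_i$ gives a threshold unit, and a multiple of $\varphi_i$ gives a ReLU unit. The term $A_0$ provides skip connections. Since the domain is finite, strict inequalities and complements of gates are again gates on the same variables.

The proof works in a more general model. Let $\Sigma=\{0,1\}^b$, and call the coordinates of $x\in\Sigma^N$ *blocks*. A function is *additive* if it has the form $\varphi(x)=\sum_t\varphi_t(x_t)$ with arbitrary $\varphi_t:\Sigma\to\mathbb R$. Its *support* is the set of $t$ for which $\varphi_t$ is not constant. Gates and networks on $\Sigma^N$ are defined as above, with additive functions in place of affine ones. The *fan-in* $w(h)$ of $h=\mathbb 1[\varphi\ge0]$ is the size of the support of $\varphi$.

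A *guarded network* is a product

$$\psi=g\cdot\prod_j(h'_j\vee h''_j)$$

of a network and of clauses with two gates each. It takes values in $\{-1,0,1\}$. Its *size* is the total fan-in of all its gates, including those in the clauses. Gates are always counted with multiplicity.

A *box* is a nonempty set $B=B_1\times\dots\times B_N\subseteq\Sigma^N$. The sets $B_t$ are its *factors*.

### 2.2 The target function

Given positive integers $n$ and $r$, let

$$a=50r^2,\qquad b=2a,\qquad N=\Big\lfloor\frac n{2b}\Big\rfloor,\qquad s=\Big\lfloor\frac N{20b}\Big\rfloor,\qquad \eta=2^{-4r}.$$

We assume throughout that $r\ge\log n$ and $n\ge52b^3$. Then

$$N\ge26b^2,\qquad s\ge130r^2,\qquad s\ge\frac N{40b},\qquad 8N\le n\le2^r.\tag{2}$$

Identify $\{0,1\}^a$ with the field $\mathbb F$ of order $2^a$, and identify $\Sigma$ with $\mathbb F^2$. For $y=(y_0,\dots,y_{2N-1})\in\mathbb F^{2N}$, define

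$$P_y(u)=\sum_jy_ju^j,\qquad C_y(u,v)=(-1)^{\langle P_y(u),v\rangle},\qquad f_y(x)=C_y(x_1\oplus\dots\oplus x_N),$$

where $\langle\cdot,\cdot\rangle$ is the inner product of bit vectors mod 2. The target is

$$F_{n,r}(x,y)=f_y(x).$$

It reads $2Nb$ bits and ignores the other $n-2Nb$. It is computable in time polynomial in $n$, since $\mathbb F$ can be constructed deterministically in time polynomial in $a$ [22]. This is a version of Andreev's function [1] with an error-correcting code, following [14, 15].

For $y\ne y'$, the polynomial $P_{y-y'}$ has fewer than $2N$ roots. Hence

$$0\le\mathbb E[C_yC_{y'}]=\Pr_u[P_{y-y'}(u)=0]\le\beta:=2N2^{-a}.\tag{3}$$

### 2.3 Hardness of the target on small cubes

Let $\mathcal G$ be the family of functions on $\{0,1\}^b$ of the form

$$G=\operatorname{sgn}\Big(Q+\sum_{i=1}^sh_iA_i\Big)\cdot D\cdot\prod_{j=1}^s(h'_j\vee h''_j).$$

Here $Q$ is a real polynomial of degree at most two, the $A_i$ are affine, $D$ is a 2-CNF, and $h_i,h'_j,h''_j$ are gates on $\{0,1\}^b$. Any of these may be constant.

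We call $y$ *hard* if, for every $G\in\mathcal G$, every $\alpha\in\mathbb F_2^b$ and every matrix $L\in\mathbb F_2^{b\times b}$,

$$\big|\mathbb E_{\xi\in\{0,1\}^b}\,[G(\xi)\,C_y(\alpha\oplus L\xi)]\big|\le\sqrt{2\beta\,|\ker L|}.\tag{4}$$

**Lemma 1.** *All but a $2^{-2r}$ fraction of the strings $y$ are hard.*

The proof is a list-decoding argument; see Appendix A.1.

## 3 Exponentially small correlation for one-hidden-layer networks

We first carry out the usual restriction argument inside an arbitrary box. We then use a DP to divide its failure events into boxes. Finally, we combine the two steps in a recursion.

### 3.1 A standard restriction bound

Fix a box $B$. Draw $x,x'\in B$ and a set $S=\{t_1<\dots<t_b\}\subseteq[N]$ independently and uniformly. For $\xi\in\{0,1\}^b$, let $x^\xi$ be obtained from $x$ by replacing $x_{t_j}$ with $x'_{t_j}$ whenever $\xi_j=1$. The points $x^\xi$ form the *random cube*. On this cube, every additive function is affine in $\xi$.

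A gate is *active* if it is not constant on the cube and its support contains at least two blocks of $S$. On the cube, an inactive gate is a constant or a literal.

In the language of voting games, a gate can be active only if the blocks of $S$ are jointly pivotal for it. The next lemma bounds the probability of this event. It extends the argument of [14, Lemma 3.1] to boxes.

**Lemma 2.** *In every box, a gate $h$ is active with probability at most $3b^2w(h)/N^{3/2}$.*

When few gates are active, a guarded network restricts to a member of $\mathcal G$. This gives the following bound.

**Lemma 3.** *Let $y$ be hard, let $\psi$ be a guarded network, and let every factor of $B$ have at least $2^{b-40r^2}$ elements. Let $Z\in\{0,1\}$ be determined by $S$ and the set of points of the cube. Then*

$$\big|\mathbb E[Z\,f_y(x)\psi(x)]\big|\le\eta+\Pr[Z=1\text{ and more than }s\text{ gates of }\psi\text{ are active}].$$

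The proofs are in Appendices A.2 and A.3.

Taking $Z=1$ and applying Markov's inequality bounds the correlation by $\eta+3b^2\operatorname{size}(\psi)/(sN^{3/2})$. The second term is only inverse-polynomial. Concentration cannot remove it, because copies of one gate are all active together.

### 3.2 A DP decomposition of the pivotal inputs

Fix $S$ and $x'$, and let $U_h(x)$ indicate that $h=\mathbb 1[\varphi\ge0]$ is active. The maximum of $\varphi$ on the cube is

$$\varphi^+(x)=\sum_{t\notin S}\varphi_t(x_t)+\sum_{t\in S}\max\{\varphi_t(x_t),\varphi_t(x'_t)\}.$$

The minimum $\varphi^-(x)$ is given by the same formula with $\min$. Both functions are additive, and their supports lie in that of $\varphi$. If the support of $\varphi$ meets $S$ in fewer than two blocks, then $U_h=0$. Otherwise,

$$U_h=\mathbb 1[\varphi^+\ge0]\cdot\mathbb 1[\varphi^-<0],\qquad 1-U_h=\mathbb 1[\varphi^+<0]\vee\mathbb 1[\varphi^-\ge0].\tag{5}$$

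It therefore suffices to decompose the set accepted by one gate. Algorithm 1 does so by following the partial sums of $\varphi$. As in [24], it discretizes them to keep the number of states small. An equally spaced grid cannot handle arbitrary weights, so we use the rounding rule of [8, 17]. It merges forward sums whose backward acceptance probabilities are close.

> **Algorithm 1: Decomposition of a gate into boxes**
>
> **Input:** a box $B$ and a gate $\mathbb 1[\varphi\ge0]$.
>
> 1. Set $\gamma=\eta/(2N)$ and $\rho=\eta^2/(8N^2)$.
> 2. For $0\le t\le N$, define the backward function $p_t(z)=\Pr_{x\in B}\big[z+\sum_{t'>t}\varphi_{t'}(x_{t'})\ge0\big]$.
> 3. Start with the single state $0$. For $t=1,\dots,N$, form all sums of a previous state and a value $\varphi_t(e)$ with $e\in B_t$. Group these sums $z$ by $\lfloor p_t(z)/\gamma\rfloor$. Let $R_t$ send each sum to the least member of its group. The values of $R_t$ are the new states.
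> 4. Assign to $x\in B$ the trajectory $z_0=0$, $z_t=R_t(z_{t-1}+\varphi_t(x_t))$. The inputs with a given trajectory form the box with factors $B'_t=\{e\in B_t:R_t(z_{t-1}+\varphi_t(e))=z_t\}$.
> 5. Return the boxes with $z_N\ge0$ and $|B'_t|\ge\rho|B_t|$ for all $t$.

The algorithm is used only in the analysis, so its running time is irrelevant. Running it twice yields the following lemma, proved in Appendix A.4.

**Lemma 4.** *Let $B$ be a box and $U$ a product of two gates. There are disjoint boxes contained in $\{x\in B:U(x)=1\}$ that cover all but at most $2\eta|B|$ points of this set. Each such box $B'$ satisfies $|B'_t|\ge2^{-20r}|B_t|$ for all $t$.*

### 3.3 A recursive bound with exponentially small error

The events $U_h=1$ overlap, and their total probability may be much larger than one. We address both issues by sampling a few gates and splitting on the first active gate in the sample. The guard records that the earlier sampled gates were inactive.

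#### 3.3.1 Setting up the recursion

Fix a hard $y$, and let

$$T=2r,\qquad W=\frac{N^{5/2}}{4000\,rb^3}.$$

For $0\le\ell\le T$, let $\Gamma_\ell$ be the supremum of $|\mathbb E_{x\in B}[f_y(x)\psi(x)]|$ over all pairs $(B,\psi)$ such that

- every factor of the box $B$ has at least $2^{b-20r\ell}$ elements, and
- $\psi$ is a guarded network of size at most $(1+\ell/T)W$.

Both conditions weaken as $\ell$ grows, so $\Gamma_0\le\dots\le\Gamma_T\le1$.

**Lemma 5.** *For $0\le\ell<T$, we have $\Gamma_\ell\le\frac12\Gamma_{\ell+1}+(2W+2)\eta$.*

*Proof.* Take a pair $(B,\psi)$ allowed at level $\ell$, and let $I=|\mathbb E_B[f_y\psi]|$. Let $\mathcal H$ list the gates of $\psi$ with fan-in at least two, including those in the guard. Only these gates can be active. Their total fan-in is at most $2W$, so $|\mathcal H|\le W$.

Form a sample $\mathcal R$ by including each member of $\mathcal H$ independently with probability $q=4r/s$. Call $\mathcal R$ *heavy* if its total fan-in exceeds $W/(2T)$. By Markov's inequality and (2),

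$$\Pr[\mathcal R\text{ is heavy}]\le4qT=32r^2/s\le\tfrac14.\tag{6}$$

For a heavy sample we use only the bound $I\le\Gamma_{\ell+1}$.

Now fix a sample $\mathcal R=(h_1,\dots,h_M)$ that is not heavy. For fixed $S$ and $x'$, write $U_j=U_{h_j}$. For every $x$,

$$1=\sum_{j=1}^MU_j\prod_{i<j}(1-U_i)+Z,\qquad\text{where } Z=\prod_{i=1}^M(1-U_i).\tag{7}$$

Put $\psi_j=\psi\prod_{i<j}(1-U_i)$. By (5), each new factor is either $1$ or a clause of total fan-in at most $2w(h_i)$. Thus $\psi_j$ is a guarded network whose size exceeds that of $\psi$ by at most $W/T$.

Apply Lemma 4 to $U_j$. Each resulting box, paired with $\psi_j$, is allowed at level $\ell+1$. Therefore

$$\big|\mathbb E_B[f_y\psi_jU_j]\big|\le\Pr_{x\in B}[U_j=1]\,\Gamma_{\ell+1}+2\eta.$$

Multiply (7) by $f_y\psi$ and average over $x$, $x'$ and $S$. Lemma 3 applies to the term with $Z$, because $20r\ell\le40r^2$. We obtain

$$I\le\Gamma_{\ell+1}\sum_{h\in\mathcal R}\Pr[h\text{ is active}]+2W\eta+\eta+\Pr[E_{\mathcal R}],\tag{8}$$

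where $E_{\mathcal R}$ is the event that more than $s$ gates of $\mathcal H$ are active and none of them lies in $\mathcal R$.

It remains to average over $\mathcal R$, which is independent of the cube. The last term of (8) has mean at most $(1-q)^s\le e^{-4r}\le\eta$. By Lemma 2 and (2), the sum in (8) has mean at most

$$q\cdot\frac{3b^2\cdot2W}{N^{3/2}}\le\frac{960\,rb^3W}{N^{5/2}}\le\frac14.$$

All terms of (8) are nonnegative, so these means also bound the contribution of the samples that are not heavy. By (6), heavy samples contribute at most $\Gamma_{\ell+1}/4$. Hence $I\le\frac12\Gamma_{\ell+1}+(2W+2)\eta$. ∎

#### 3.3.2 Bounding the correlation via aggregation

Iterating Lemma 5 and using $W\le n^{5/2}\le2^{5r/2}$ gives

$$\Gamma_0\le2^{-T}+(4W+4)\eta\le2^{-2r}+8\cdot2^{-3r/2}.$$

Let $g$ be a network on $\{0,1\}^n$ with at most $W$ wires. Fixing $y$ and the ignored bits leaves a network on $\Sigma^N$ of size at most $W$. If $y$ is hard, its correlation with $f_y$ is at most $\Gamma_0$. Lemma 1 accounts for the other strings $y$, so

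$$|\mathbb E[F_{n,r}\,g]|\le2\cdot2^{-2r}+8\cdot2^{-3r/2}\le2^{-r}.$$

The last step holds because $r\ge\log n\ge8$. Finally, $N\ge n/(4b)$ and $b=100r^2$ give $W=\Omega(n^{5/2}/r^{12})$, and the assumption $n\ge52b^3$ holds when $r$ is at most a small multiple of $n^{1/6}$. We have proved the following theorem.

**Theorem 6 (Strong average-case bound).** *There is an absolute constant $c>0$ such that the following holds for all positive integers $n,r$ with $\log n\le r\le cn^{1/6}$. Every network (1) with at most $cn^{5/2}/r^{12}$ wires, and in particular every network with at most $cn^{3/2}/r^{12}$ units, has correlation at most $2^{-r}$ with $F_{n,r}$.*

Choosing $r=\lceil n^{\delta/13}\rceil$ gives the statement in the abstract.

**Remark.** The proof uses only additivity across blocks. The bound on the number of units therefore remains valid if each block first passes through an arbitrary learned embedding.

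## 4 Lower bounds for voting classifiers

In this section, $n$ and $r$ are as in Theorem 6, and a network is *small* if it has at most $cn^{5/2}/r^{12}$ wires. For small networks $g_j$ and real coefficients $\alpha_j$, the theorem gives

$$\Big|\mathbb E\Big[F_{n,r}\sum_j\alpha_jg_j\Big]\Big|\le2^{-r}\sum_j|\alpha_j|.\tag{9}$$

### 4.1 Ensembles of networks

If a majority vote of an odd number of networks $g_j$ computes $F_{n,r}$, then $F_{n,r}\sum_jg_j\ge1$ everywhere. Applying (9), as in the discriminator argument of [10], gives the following.

**Corollary 7 (Ensembles).** *A majority vote of an odd number of small networks that computes $F_{n,r}$ has at least $2^r$ members.*

Thus, for a suitable $r$, a depth-three threshold network with a majority output needs exponential size if each middle unit reads at most $n^{3/2-\delta}$ bottom units. For comparison, the depth-three bound of [14] is about $n^{3/2}$ units in total, with no restriction on fan-in.

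Inequality (9) also covers every $\pm1$-valued function $\sigma$ of the count $K=h_1+\dots+h_m$ of the gates of a small network, because

$$\sigma(K)=\tfrac12\sum_{j=0}^m\sigma(j)\big(\operatorname{sgn}(K-j)-\operatorname{sgn}(K-j-1)\big).$$

Its correlation with $F_{n,r}$ is at most $(m+1)2^{-r}$.

Inner product mod 2 is such a function of $n/2$ AND gates. The same identity shows that it has correlation at least $1/(n/2+1)$ with some network with $n$ wires, as claimed in Section 1.

### 4.2 Nearest neighbor classifiers

A *top-$k$ classifier* has affine scores $d_1,\dots,d_m$ and affine votes $v_1,\dots,v_m$. It selects the $k$ lowest scores, breaking ties by index, and outputs the sign of the sum of their votes.

Euclidean $k$NN with prototypes $p_i$ is the case $d_i(x)=\|p_i\|^2-2\langle p_i,x\rangle$ with constant votes. The number of variables in $d_i$ is then the number of nonzero coordinates of $p_i$.

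We split on the identity of the $k$-th neighbor, as the DP in [24] does. This writes the classifier as a linear combination of $2m$ networks.

**Corollary 8 (Nearest neighbors).** *Suppose that each score depends on at most $w$ variables and that $2mw\le cn^{5/2}/r^{12}$. For every $1\le k\le m$, the top-$k$ classifier has correlation at most $m2^{-r}$ with $F_{n,r}$.*

The proof is in Appendix A.5.

## 5 Related work

**Threshold and ReLU networks.** The closest work is that of Kane and Williams [14]. We follow their plan of restricting an Andreev-type function and counting the remaining networks, and both exponents come from their argument. The new step is the recursion over boxes in Sections 3.2 and 3.3. For ReLU units, Mukherjee and Basu [18] proved an almost linear bound that also degrades polynomially with the advantage. Li, Reichman, Williams and Wu [16] apply a target from the same family to sigmoid networks.

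**Exponentially small error.** Chen, Santhanam and Srinivasan [4] handle every constant depth when the number of wires is slightly superlinear. In that range, Hatami, Hoza, Tal and Tell [12] make restrictions fail with very small probability by allowing a decision tree to query some gates. Our treatment of active gates is similar in spirit. Conditioning on a whole DP trajectory additionally preserves independence between blocks, so anti-concentration can be applied again.

**Targets of higher complexity.** Larger size bounds are known for functions in $\mathsf E^{\mathsf{NP}}$. Chen, Tal and Wang [3] obtain $n^{5/2-\delta}$ gates in the worst case, and Nag [19] obtains a nearly cubic number of wires. These targets are not known to be computable in polynomial time.

**Pivotal counting and nearest neighbors.** The DP of Zhang et al. [24] follows a related program for Shapley values by Wang, Mittal and Jia [23]. Rounding by acceptance probability comes from monotone branching programs [17] and approximate knapsack counting [8]. Our sample of gates plays the role of an $\varepsilon$-net [13]. Conditioning on pairs of values is a familiar way to transfer bounds for halfspaces to product spaces; see [2]. Exact $k$NN representations of Boolean functions are studied by Hajnal, Liu and Turán [11] and by DiCicco, Podolskii and Reichman [5], whereas Corollary 8 concerns prediction on random inputs.

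## 6 Conclusion

We showed that one-hidden-layer networks with $n^{3/2-\delta}$ units or $n^{5/2-\delta}$ wires have exponentially small advantage on an explicit target. The proof uses a DP for pivotal inputs to divide the failures of a random restriction into product sets.

Natural next steps are to find the best dependence on $r$, to treat smooth activations with unrestricted weights, and to derandomize the recursion to obtain pseudorandom generators for networks of the same size.

## A Proofs

We use two classical facts.

**Fact A [6, 21].** If $\varphi$ ranges over a $d$-dimensional vector space of real functions on a set of $P$ points, there are at most $(P+1)^d$ distinct sets $\{\varphi\ge0\}$.

**Fact B [7].** Let $\zeta_1,\dots,\zeta_j$ be independent uniform bits, and let $\Delta_1,\dots,\Delta_j\ge\Delta>0$. Then $\sum_i\Delta_i\zeta_i$ lies in any fixed half-open interval of length $\Delta$ with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}$.

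### A.1 Proof of Lemma 1

We first count the triples $(G,\alpha,L)$.

- By Fact A, each of the $3s$ gates in $G$ has at most $2^{(b+1)^2}$ possibilities.
- Given the gates, $Q+\sum_ih_iA_i$ ranges over a space of dimension at most $(b+1)^2+s(b+1)$. Its sign has at most $2^{(b+1)^3+s(b+1)^2}$ possibilities.
- There are at most $(2b+1)^2$ clauses with at most two literals, so $D$ has at most $2^{4(b+1)^2}$ possibilities.
- There are at most $2^{(b+1)^2}$ pairs $(\alpha,L)$.

By (2), $s\ge b+6$. The logarithm of the number of triples is therefore at most

$$(4s+b+6)(b+1)^2\le10sb^2\le Nb/2.$$

Fix a triple. Let $\kappa=|\ker L|$, and define $H(z)=\sum_{\xi:\,\alpha\oplus L\xi=z}G(\xi)$ for $z\in\Sigma$. The expectation in (4) equals $\mathbb E_z[HC_y]$. The function $H$ is supported on at most $2^b/\kappa$ points and satisfies $|H|\le\kappa$, so $\mathbb E[H^2]\le\kappa$.

Suppose that $J\ge1$ strings $y$ violate (4) for this triple, and let $\sigma_y$ be the sign of $\mathbb E[HC_y]$. Summing over these strings and using Cauchy–Schwarz and (3),

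$$J\sqrt{2\beta\kappa}<\mathbb E\Big[H\sum_y\sigma_yC_y\Big]\le\sqrt\kappa\,\sqrt{J+J^2\beta}.$$

Thus $J<1/\beta\le2^a$. There are $2^{Nb}$ strings $y$ in all. The fraction that are not hard is at most $2^{Nb/2+a-Nb}=2^{-a(N-1)}\le2^{-2r}$. ∎

### A.2 Proof of Lemma 2

Let $h=\mathbb 1[\varphi\ge0]$ and $w=w(h)$. Generate each pair $(x_t,x'_t)$ by drawing two independent elements of $B_t$ and then ordering them with a fair coin. Condition on the elements drawn, leaving the coins random.

The gaps $\Delta_t=|\varphi_t(x_t)-\varphi_t(x'_t)|$ are now fixed. List the support of $\varphi$ as $\tau_1,\dots,\tau_w$ in order of non-increasing gap.

Fix $S$. The gate is nonconstant on the cube exactly when $Y=\sum_{t\notin S}\varphi_t(x_t)$ lies in

$$\Big[-\sum_{t\in S}\max\{\varphi_t(x_t),\varphi_t(x'_t)\},\ -\sum_{t\in S}\min\{\varphi_t(x_t),\varphi_t(x'_t)\}\Big).$$

This interval does not depend on the coins. Split it into half-open intervals $J_j$ of length $\Delta_{\tau_j}$, one for each $\tau_j\in S$ with a positive gap.

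If $\tau_j\in S$ and $j>b$, then at least $j-b$ of the blocks $\tau_1,\dots,\tau_{j-1}$ lie outside $S$. Each has gap at least $\Delta_{\tau_j}$. Conditioning on the other coins and applying Fact B gives $\Pr[Y\in J_j]\le(j-b)^{-1/2}$. For $j\le b$ we use the bound $1$. These bounds sum to at most $b+2\sqrt w\le3\sqrt N$, by (2).

For each $j$, the probability that $S$ contains both $\tau_j$ and another block of the support is at most

$$\frac bN\cdot\frac{(w-1)(b-1)}{N-1}\le\frac{wb^2}{N^2}.$$

A union bound over $j$ gives $\Pr[h\text{ is active}]\le3b^2w/N^{3/2}$. ∎

### A.3 Proof of Lemma 3

Fix $\xi$, and exchange $x_{t_j}$ with $x'_{t_j}$ whenever $\xi_j=1$. This preserves the joint law of $(S,x,x')$ and the set of points of the cube, and it replaces $x$ with $x^\xi$. Averaging over $\xi$ gives

$$\mathbb E[Z\,f_y(x)\psi(x)]=\mathbb E\big[Z\,\mathbb E_\xi[f_y(x^\xi)\psi(x^\xi)]\big].$$

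If more than $s$ gates are active, we bound the absolute value of the inner expectation by $1$. This gives the probability term in the lemma.

Otherwise, $\xi\mapsto\psi(x^\xi)$ belongs to $\mathcal G$. Indeed, each inactive gate is a constant or a literal. The corresponding terms $h_iA_i$ have degree at most two and are absorbed into $Q$, together with $A_0$. The clauses with two inactive gates form a 2-CNF. At most $s$ terms and $s$ clauses remain.

Moreover, $f_y(x^\xi)=C_y(\alpha\oplus L\xi)$, where $\alpha=x_1\oplus\dots\oplus x_N$ and column $j$ of $L$ is $x_{t_j}\oplus x'_{t_j}$. Since $y$ is hard, the inner expectation has absolute value at most $\sqrt{2\beta|\ker L|}$.

For $\xi\ne0$, choose $j$ with $\xi_j=1$ and condition on everything except $x'_{t_j}$. At most one value of $x'_{t_j}$ gives $L\xi=0$. Hence

$$\mathbb E|\ker L|\le1+\frac{2^b}{\min_t|B_t|}\le2\cdot2^{40r^2}.$$

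By Jensen's inequality, (2) and (3),

$$\mathbb E\sqrt{2\beta|\ker L|}\le\sqrt{8N\,2^{-10r^2}}\le2^{(r-10r^2)/2}\le\eta.\qquad∎$$

### A.4 Proof of Lemma 4

Run Algorithm 1 on one gate $h=\mathbb 1[\varphi\ge0]$. Each step has at most $1/\gamma+1\le2/\gamma$ states, and the rounding satisfies

$$R_t(z)\le z,\qquad p_t(R_t(z))\ge p_t(z)-\gamma.$$

The first inequality gives $z_N\le\varphi(x)$, so every returned box lies in $\{h=1\}$. Different trajectories give disjoint boxes.

For uniform $x\in B$, the block $x_t$ is independent of $z_{t-1}$. The second inequality therefore gives

$$\mathbb E[p_t(z_t)]\ge\mathbb E[p_t(z_{t-1}+\varphi_t(x_t))]-\gamma=\mathbb E[p_{t-1}(z_{t-1})]-\gamma.$$

We have $p_0(0)=\Pr[h=1]$ and $p_N(z)=\mathbb 1[z\ge0]$. Summing over $t$ yields $\Pr[z_N\ge0]\ge\Pr[h=1]-\eta/2$.

Given $z_{t-1}$, the next state partitions $B_t$ into at most $2/\gamma$ parts. The parts with fewer than $\rho|B_t|$ elements have total probability at most $2\rho/\gamma$. The size test in step 5 thus discards probability at most $2N\rho/\gamma=\eta/2$. Altogether, the returned boxes miss at most $\eta|B|$ points of $\{x\in B:h(x)=1\}$.

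For a product of two gates, run the algorithm on the first gate, and then on the second gate inside each returned box. At most $2\eta|B|$ points are missed. Each factor keeps at least a $\rho^2$ fraction of its elements, and by (2),

$$\rho=\frac{2^{-8r}}{8N^2}\ge2^{-10r}.\qquad∎$$

### A.5 Proof of Corollary 8

For $i\ne j$, let $h_{ij}$ indicate that $i$ precedes $j$ in the order of the scores. It equals $\mathbb 1[d_j-d_i\ge0]$ if $i<j$ and $\mathbb 1[d_j-d_i>0]$ if $i>j$, so it is a gate with at most $2w$ wires. Put

$$K_j=\sum_{i\ne j}h_{ij}-(k-1),\qquad V_j=\theta+v_j+\sum_{i\ne j}h_{ij}v_i.$$

Choose $\theta>0$ small enough that $V_j$ never vanishes and $\operatorname{sgn}(V_j)=\operatorname{sgn}(V_j-\theta)$ everywhere. Choose $\lambda$ larger than every value of every $|V_j|$. Then

$$g_j^\pm=\operatorname{sgn}(\lambda K_j\pm V_j)$$

are networks of the form (1) with at most $2mw$ wires.

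If $K_j\ne0$, then $g_j^+=g_j^-$. On each input, $K_j=0$ for exactly one index, namely the index of rank $k$. For that index, $(g_j^+-g_j^-)/2=\operatorname{sgn}(V_j)$ is the output of the classifier. The classifier therefore equals $\frac12\sum_j(g_j^+-g_j^-)$, and (9) completes the proof. ∎
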